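# The Sets on Which G-Semismooth Functions and Moreau-Yosida Gradients Fail to Be Semismooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the subsets of $\mathbb R^n$ on which an everywhere G-semismooth function can fail to be semismooth. They are exactly the $G_{\delta\sigma}$ sets that can be covered by countably many compact sets, each carrying a unit vector field $\nu$ with $\langle\nu(b),b-a\rangle=o(\|b-a\|)$ as $b\to a$, at every one of its points $a$. Every such set is realized by the gradient of a Moreau-Yosida regularization and, as a set of foot points, by the metric projector onto an epigraph. Up to $\mathcal H^{n-1}$-null sets, these are the countably $(n-1)$-rectifiable sets. In the plane, we show that a cover by countably many Lipschitz graphs is not sufficient and that a cover by countably many G-semismooth graphs is not necessary.

**Keywords:** G-semismooth, Directional Differentiability, Moreau-Yosida Regularization, Metric Projector

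## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz, with Clarke's generalized Jacobian $\partial\Phi$. The function $\Phi$ is called *G-semismooth* at $x$ if

$$\sup_{V\in\partial\Phi(z)}\|\Phi(z)-\Phi(x)-V(z-x)\|=o(\|z-x\|)\quad\text{as } z\to x. \tag{1.1}$$

It is *semismooth* at $x$ if it is also directionally differentiable there [14, 16]. Condition (1.1) is the part that the local analysis of Newton's method uses [8, 11].

Meng, Sun and Zhao [13] state their inverse function theorem and their results on generalized equations and the Moreau-Yosida regularization for both notions. As evidence that the notions differ, they report a one dimensional example of Shapiro. This paper determines how far apart the notions are, and hence how far the G-semismooth conclusions in [13] can be upgraded.

For a function $\Phi$ that is G-semismooth at every point, define its *exceptional set* by

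$$\mathcal E(\Phi):=\{x\mid \Phi\text{ is not directionally differentiable at }x\}.$$

Call a set $A\subseteq\mathbb R^n$ *semiflat* if there is a field of unit vectors $\nu(b)$, $b\in A$, such that for every $a\in A$,

$$\langle\nu(b),b-a\rangle=o(\|b-a\|)\quad\text{as } b\to a,\ b\in A. \tag{1.2}$$

No continuity of $\nu$ and no uniformity in $a$ is required. Call a set *$\sigma$-semiflat* if it is contained in a countable union of compact semiflat sets. Our main result, Theorem 4.1, is that **the exceptional sets are exactly the $\sigma$-semiflat $G_{\delta\sigma}$ sets.**

Convexity does not make this class smaller. For a lower semicontinuous proper convex function $f$ and $\kappa>0$, let

$$\hat f_\kappa(u):=\min_x\Big\{f(x)+\frac\kappa2\|u-x\|^2\Big\},\qquad \nabla\hat f_\kappa(u)=\kappa(u-x(u)), \tag{1.3}$$

where $x(u)$ is the minimizer. We show that every exceptional set has the form $\mathcal E(\nabla\hat f_\kappa)$, and we prove a corresponding statement for the metric projector onto an epigraph.

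The closest earlier result is due to Gfrerer and Outrata [7, Corollary 4.3]. It implies that an everywhere G-semismooth function is strictly differentiable almost everywhere. Luiro [12] obtained estimates of lower dimensional type for the nondifferentiability set of a Lipschitz function, but under the assumption of directional differentiability, which is the property in question here. Metric projectors that are not directionally differentiable were constructed in [1, 10, 17], and it is noted in [13] that the one in [17] is not G-semismooth either. Proximal mappings and epigraphical projections are studied without directional differentiability in [5].

Our theorem is modelled on two classical descriptions of nondifferentiability sets: Zahorski's for Lipschitz functions of one variable [19, 4], and that of Zajíček and Pavlica for convex functions [20, 15]. Condition (1.2) resembles Whitney's condition (b) and the semismooth\* property of sets [6], but it concerns only one selected normal at each point. To our knowledge, the exceptional sets have not been characterized before.

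Section 2 proves the necessity of the condition. Section 3, the main part of the paper, constructs a G-semismooth gradient with any admissible exceptional set. Section 4 applies this to (1.3) and to metric projectors, and compares semiflat sets with hypersurfaces. Section 5 concludes.

## 2 Singularities of G-Semismooth Functions

We write $J\Phi$ for the derivative of $\Phi$ and $\mathbb B$ for the closed unit ball. A *Lipschitz hypersurface* is the graph of a Lipschitz function on $\mathbb R^{n-1}$ in some orthonormal coordinates. A $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets.

We use the following consequences of Clarke's calculus [2, Chapter 2]. The function $\Phi$ is strictly differentiable at $x$ if and only if $\partial\Phi(x)$ is a singleton, and then it is semismooth at $x$. Both G-semismoothness and semismoothness at a point are preserved by sums and compositions.

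**Lemma 2.1.** *(i) Let $\Phi$ be locally Lipschitz and differentiable outside a Lebesgue null set $Z$. If $\Phi(z)-\Phi(x)-J\Phi(z)(z-x)=o(\|z-x\|)$ as $z\to x$ with $z\notin Z$, then $\Phi$ is G-semismooth at $x$.*

*(ii) Let $\Phi=\sum_i\Phi_i$ be a convergent series of functions with summable Lipschitz constants. If every $\Phi_i$ is G-semismooth (differentiable, strictly differentiable) at $x$, then so is $\Phi$.*

**Proof.** (i) Each row of $V\in\partial\Phi(z)$ belongs to the generalized gradient of the corresponding component. By [2, Theorem 2.5.1], it is a convex combination of limits of gradients taken outside $Z$. The estimate passes to such limits and combinations.

(ii) A tail of the series with Lipschitz constant $\varepsilon$ changes the left side of (1.1) by at most $2\varepsilon\|z-x\|$. It changes difference quotients in unit directions by at most $\varepsilon$. Let $\varepsilon\to0$. $\square$

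**Lemma 2.2.** *(i) The graph of a G-semismooth function $h:\mathbb R^{n-1}\to\mathbb R$ is semiflat.*

*(ii) Every semiflat set can be covered by countably many Lipschitz hypersurfaces, with Lipschitz constants as small as desired.*

**Proof.** (i) At the point $(s,h(s))$, take $\nu$ parallel to $(-V,1)$ for some $V\in\partial h(s)$.

(ii) Let $A$ be semiflat and $0<\varepsilon<1/4$. For a unit vector $e$ and an integer $k$, let $A_{e,k}$ consist of the points $a\in A$ such that $\|\nu(a)-e\|\le\varepsilon$ and

$$|\langle\nu(b),b-a\rangle|\le\varepsilon\|b-a\|\quad\text{for all } b\in A\text{ with }\|b-a\|<1/k.$$

Countably many of these sets cover $A$. If $a,b\in A_{e,k}$ and $\|b-a\|<1/k$, then $|\langle e,b-a\rangle|\le2\varepsilon\|b-a\|$. So each subset of $A_{e,k}$ of diameter less than $1/k$ lies on the graph of a $4\varepsilon$-Lipschitz function over $e^\perp$. $\square$

The first part of the next result needs G-semismoothness only at the points considered.

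**Theorem 2.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz.*

*(i) The points at which $\Phi$ is G-semismooth but not strictly differentiable form a countable union of semiflat sets. In particular, they can be covered by countably many Lipschitz hypersurfaces.*

*(ii) Suppose that $\Phi$ is G-semismooth everywhere. Then the points at which $\Phi$ is not strictly differentiable form a countable union of compact semiflat sets. Both $\mathcal E(\Phi)$ and the set where $\Phi$ is not differentiable are $\sigma$-semiflat $G_{\delta\sigma}$ sets.*

**Proof.** The sets $S_k:=\{b\mid\|b\|\le k,\ \operatorname{diam}\partial\Phi(b)\ge1/k\}$ are compact. Their union is the set where $\Phi$ is not strictly differentiable. For $b\in S_k$, choose $V,W\in\partial\Phi(b)$ and a unit vector $y$ with $\|(V-W)^Ty\|\ge1/k$. Let $\nu(b)$ be the unit vector in the direction of $(V-W)^Ty$. If $\Phi$ is G-semismooth at $a$, then (1.1) gives

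$$|\langle\nu(b),b-a\rangle|\le k\|(V-W)(b-a)\|=o(\|b-a\|).$$

This proves (i) and all of (ii) except the Borel class.

Put $q_t(x,h):=(\Phi(x+th)-\Phi(x))/t$. Since $\Phi$ is locally Lipschitz, $\mathcal E(\Phi)$ is the union, over rational vectors $h$ and integers $k$, of the $G_\delta$ sets

$$\bigcap_l\big\{x\mid \|q_s(x,h)-q_t(x,h)\|>1/k\text{ for some } s,t\in(0,1/l)\big\}.$$

Finally, $\Phi$ is differentiable at $x$ if and only if, for every $k$, there are an integer $l$ and a rational matrix $V$ with $\|\Phi(x+h)-\Phi(x)-Vh\|\le\|h\|/k$ for $\|h\|\le1/l$. This describes an $F_{\sigma\delta}$ set. $\square$

The convergence in (1.1) must be slow at a point of $\mathcal E(\Phi)$. If the left side of (1.1) is at most $\omega(\|z-x\|)\|z-x\|$ and $h$ is a unit vector, then $\|\frac d{dt}q_t(x,h)\|\le\omega(t)/t$ for almost all small $t$. Thus $\int_0\omega(t)\,dt/t<\infty$ forces directional differentiability. In particular, the notions "strongly G-semismooth" and "strongly semismooth" of [13] coincide, and the question studied here arises only for (1.1).

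## 3 G-Semismooth Gradients with Prescribed Singularities

We write $v=(v',v_n)\in\mathbb R^{n-1}\times\mathbb R$ and $e:=(0,1)$. When $n=1$, the primed variables are absent. Put $\mu:=1/(4\sqrt n)$. The letter $C$ denotes positive constants that depend only on $n$.

The desired potential will be a sum of smooth functions with disjoint supports that avoid a given compact semiflat set $A$. Each summand must have a gradient of definite relative size at one scale above a piece of $A$. The difficulty is that the error in (1.1) must tend to zero at *every* point of $A$, although (1.2) has no uniform rate.

**Lemma 3.1.** *Every compact semiflat set is a finite union of compact sets $A$ with the following property. In suitable orthonormal coordinates, there is a multifunction $\Lambda$ from $A$ to $\mu\mathbb B\subseteq\mathbb R^{n-1}$, with nonempty values and compact graph, such that for every $a\in A$,*

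$$\omega_a(r):=\sup\left\{\frac{|\langle(\ell,1),b-a\rangle|}{\|b-a\|}\ \middle|\ b\in A,\ 0<\|b-a\|<r,\ \ell\in\Lambda(b)\right\}\to0\quad\text{as } r\downarrow0. \tag{3.1}$$

*Here $\sup\emptyset:=0$.*

**Proof.** For fixed $a$, the estimate (1.2) passes to all pairs $(b,\xi)$ in the closure of the graph of $\nu$. Cover the unit sphere by finitely many closed caps. Each cap is chosen to consist, in suitable coordinates, of the unit vectors that are positive multiples of $(\ell,1)$ with $\|\ell\|\le\mu$. For each cap, keep the pairs $(b,\xi)$ with $\xi$ in that cap, and rescale $\xi$. $\square$

Until the end of Proposition 3.1, we fix $A$ and $\Lambda$ as in Lemma 3.1.

**Lemma 3.2.** *For every $\eta>0$, the set $A$ is a countable union of compact sets $F$, each of which admits a nonempty finite set $L\subseteq\mu\mathbb B$ and a number $\delta>0$ such that*

*(a) $L\subseteq\Lambda(b)+\eta\mathbb B$ for all $b\in F$;*

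*(b) $\Lambda(a)\subseteq L+\eta\mathbb B$ for all $a\in A$ with $\operatorname{dist}(a,F)<\delta$; and*

*(c) $\omega_b(\delta)\le\eta$ for all $b\in F$.*

**Proof.** Fix a finite set $L$ of rational points of $\mu\mathbb B$ and an integer $k$. The set of $b\in A$ with $L\subseteq\Lambda(b)+\eta\mathbb B$ and $\omega_b(1/k)\le\eta$ is closed. The set $U:=\{a\in A\mid\Lambda(a)\subseteq L+\eta\operatorname{int}\mathbb B\}$ is open in $A$. Their intersection is therefore a countable union of compact sets $F$. For each such $F$, take $\delta\le\min\{1/k,\operatorname{dist}(F,A\setminus U)\}$. As $L$ and $k$ vary, the intersections cover $A$. $\square$

We call a nonempty compact set $F\subseteq A$ satisfying (a)–(c) an *$\eta$-piece*. Nonempty compact subsets of $\eta$-pieces are again $\eta$-pieces.

Fix an $\eta$-piece $F$, with $\eta\le1/(6\sqrt n)$. Choose $\ell_0\in L$ and put

$$\xi:=(\ell_0,1),\qquad N(u):=\max_{\ell\in L}|\langle\ell-\ell_0,u\rangle|,\quad u\in\mathbb R^{n-1}.$$

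By John's ellipsoid theorem [9], there is a symmetric positive definite matrix $M$ such that

$$N(u)+3\eta\|u\|\le\|Mu\|\le\sqrt n\,\big(N(u)+3\eta\|u\|\big). \tag{3.2}$$

In particular $\|M\|\le1$. For $\alpha\in[\frac13,\frac23]$, define the invertible linear mapping

$$T_\alpha v:=(M^\alpha v',\langle\xi,v\rangle),\qquad\|T_\alpha\|\le2.$$

Consider also the two closed cones

$$\Gamma:=\{(y,s)\mid s\ge4\|y\|\},\qquad\Gamma':=\{(y,s)\mid |s|\le2\|y\|\}.$$

They meet only at the origin, so

$$\|\tilde w\|\le C\|w-\tilde w\|\quad\text{for all } w\in\Gamma,\ \tilde w\in\Gamma'. \tag{3.3}$$

**Lemma 3.3.** *Let $x\in A$, $b\in F$, $v:=x-b$ and $\alpha\in[\frac13,\frac23]$.*

*(i) If $\|v\|<r$, then $\|T_\alpha v\|\le C(\omega_x(r)+\eta)^{1/3}\|v\|$. In particular, $\|T_\alpha v\|\le C\eta^{1/3}\|v\|$ if $x\in F$ and $\|v\|<\delta$.*

*(ii) If $\|v\|<\delta$, then $T_\alpha v\in\Gamma'$ and $\|v\|\le4\|v'\|$.*

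**Proof.** (i) Put $\tau:=\omega_x(r)+\eta$. By (a) and (3.1), $|\langle(\ell,1),v\rangle|\le\tau\|v\|$ for all $\ell\in L$. Hence $|\langle\xi,v\rangle|\le\tau\|v\|$ and, by (3.2), $\|Mv'\|\le C\tau\|v\|$. Hölder's inequality gives

$$\|M^\alpha v'\|\le\|M^{1/3}v'\|\le\|Mv'\|^{1/3}\|v'\|^{2/3}.$$

Since $\tau\le C$, the first claim follows. The second follows from (c).

(ii) Take $\ell\in\Lambda(x)$. By (c) and (b),

$$|\langle\xi,v\rangle|\le|\langle(\ell,1),v\rangle|+|\langle\ell-\ell_0,v'\rangle|\le\eta\|v\|+N(v')+\eta\|v'\|.$$

Also $\|v\|\le|\langle\xi,v\rangle|+2\|v'\|$. So $(1-\eta)|\langle\xi,v\rangle|\le\|Mv'\|$, and therefore $|\langle\xi,v\rangle|\le2\|Mv'\|\le2\|M^\alpha v'\|\le 2\|v'\|$. $\square$

Fix once and for all a function $p$ on $\mathbb R^n$ that is positively homogeneous of degree two, is $C^\infty$ away from the origin, vanishes outside $\Gamma$, and satisfies $\nabla p(e)=e$. Define

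$$P(v):=3\int_{1/3}^{2/3}p(T_\alpha v)\,d\alpha. \tag{3.4}$$

Then $P$ is positively homogeneous of degree two and $C^\infty$ away from the origin. Moreover, $\|\nabla^2P\|\le C$ and $\nabla P(te)=t\xi$ for $t>0$. The reason for averaging over the powers of $M$ will appear in Lemma 3.5.

Let $d(z):=\operatorname{dist}(z,F)$, and take a Whitney partition of unity $\{\varphi_i\}$ on $\mathbb R^n\setminus F$ [18, Chapter VI]. The functions $\varphi_i\ge0$ are smooth. Their supports are compact subsets of $\mathbb R^n\setminus F$, are locally finite there, and overlap at most $C$ times. There are numbers $r_i>0$, points $b_i\in F$ and a constant $C_1=C_1(n)\ge1$ such that

$$r_i/C_1\le d(z)\le\|z-b_i\|\le C_1r_i\quad\text{on }\operatorname{supp}\varphi_i,\qquad\|\nabla^k\varphi_i\|\le Cr_i^{-k},\quad k=1,2.$$

Given $0<R<\delta/2$, put

$$t:=\frac{R}{C_1\exp(1/\eta)},\qquad w_i:=\max\{0,\,1-\eta|\log(r_i/t)|\},\qquad P_i:=P(\cdot-b_i),$$

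and define

$$\psi:=\sum_iw_i\varphi_iP_i. \tag{3.5}$$

We call $\psi$ an *$(F,\eta,R)$-bump*. Only finitely many $w_i$ are nonzero. If $w_i\ne0$, then $\|z-b_i\|\le R$ on $\operatorname{supp}\varphi_i$.

**Lemma 3.4.** *There is $\eta_0=\eta_0(n)>0$ such that, for $\eta\le\eta_0$, the function (3.5) has the following properties.*

*(i) It is $C^\infty$. Its support is compact, is disjoint from $A$, and lies within distance $R$ of $F$. Moreover, $\|\nabla^2\psi\|\le C$, $\|\nabla\psi\|\le CR$ and $|\psi|\le CR^2$.*

*(ii) $\langle\nabla\psi(x+te),e\rangle>t/2$ for all $x\in F$.*

*(iii) For all $x\in A$ and $z\in\mathbb R^n$,*

$$\|\nabla\psi(z)-\nabla^2\psi(z)(z-x)\|\le C\eta^{1/3}\|z-x\|+\sup_{b\in F,\ 0<\|z-b\|\le R}\|\nabla^2P(z-b)(x-b)\|.$$

**Proof.** Let $w_i\ne0$ and $a\in A\cap\operatorname{supp}\varphi_i$. By Lemma 3.3(ii), $T_\alpha(a-b_i)\in\Gamma'\setminus\{0\}$ for all $\alpha\in[\frac13,\frac23]$. Hence $P_i$ vanishes near $a$. This proves the assertions about smoothness and support.

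Next, write

$$\nabla\psi=\sum_iw_i\varphi_i\nabla P_i+\varrho,\qquad\varrho:=\sum_iw_iP_i\nabla\varphi_i.$$

The function $\varrho$ vanishes on $A$. Suppose that $z\in\operatorname{supp}\varphi_i\cap\operatorname{supp}\varphi_k$ and $w_k\ne0$. Then $|w_i-w_k|\le C\eta$. If also $w_i\ne0$, then $\|b_i-b_k\|\le2R<\delta$, and Lemma 3.3(i) gives $\|T_\alpha(b_i-b_k)\|\le C\eta^{1/3}d(z)$. In either case, (3.4) yields

$$|w_iP_i(z)-w_kP_k(z)|\le C\eta^{1/3}d(z)^2,\qquad\|w_i\nabla P_i(z)-w_k\nabla P_k(z)\|\le C\eta^{1/3}d(z).$$

Since $\sum_i\nabla\varphi_i=0$ and $\sum_i\nabla^2\varphi_i=0$, we may subtract $w_kP_k$ and $w_k\nabla P_k$ in every sum that contains a derivative of $\varphi_i$. We obtain

$$\|J\varrho\|\le C\eta^{1/3},\qquad\Big\|\nabla^2\psi-\sum_iw_i\varphi_i\nabla^2P_i\Big\|\le C\eta^{1/3}. \tag{3.6}$$

This gives the bound on $\nabla^2\psi$, and the other bounds in (i) follow by integration from $F$. It also gives $\|\varrho(z)\|\le C\eta^{1/3}\|z-x\|$ for $x\in A$. Euler's identity $\nabla P(v)=\nabla^2P(v)v$ shows that

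$$\nabla P_i(z)-\nabla^2P_i(z)(z-x)=\nabla^2P(z-b_i)(x-b_i).$$

Together with (3.6), this proves (iii).

For (ii), let $x\in F$ and $z:=x+te$, and let $b\in F$ be a point nearest to $z$. Then $\|x-b\|\le2t<\delta$. By (a) and (c),

$$\|\xi\|\,d(z)\ge\langle\xi,z-b\rangle\ge t-4\eta t.$$

Thus $t/2\le d(z)\le t$ for small $\eta$. If $z\in\operatorname{supp}\varphi_i$, it follows that $w_i\ge1-C\eta>0$ and $\|x-b_i\|\le\min\{Ct,2R\}$. Lemma 3.3(i) and (3.4) now give

$$\|\nabla P_i(z)-\nabla P(te)\|\le C\eta^{1/3}t.$$

Hence $\langle\nabla\psi(z),e\rangle\ge(1-C\eta^{1/3})t$, which exceeds $t/2$ for small $\eta$. $\square$

The next lemma is the key estimate. It assumes no relation between the numbers $\eta_j$ and the modulus $\omega_x$, and $x$ need not belong to any $F_j$.

**Lemma 3.5.** *Let $\psi_j$ be $(F_j,\eta_j,R_j)$-bumps with $\eta_j\to0$ and $R_j\to0$. Let $x\in A$ and $z_j\to x$ with $z_j\ne x$. Then*

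$$\nabla\psi_j(z_j)-\nabla^2\psi_j(z_j)(z_j-x)=o(\|z_j-x\|).$$

**Proof.** We drop the index $j$ and put $r:=\|z-x\|$. By Lemma 3.4(iii), it suffices to show that

$$D:=\|\nabla^2P(z-b)v\|=o(r),\qquad v:=x-b,$$

uniformly over $b\in F$ with $0<\|z-b\|\le R$. By (3.4),

$$D\le C\int_I\|T_\alpha v\|\,d\alpha,\qquad I:=\{\alpha\in[\tfrac13,\tfrac23]\mid T_\alpha(z-b)\in\Gamma\}.$$

If $\|v\|\le2r$, then Lemma 3.3(i) gives $D\le C(\omega_x(3r)+\eta)^{1/3}r=o(r)$.

Suppose now that $\|v\|>2r$. Since $\|v\|\le r+R$, we have $\|v\|<2R<\delta$. By Lemma 3.3(ii), $v'\ne0$ and $T_\alpha v\in\Gamma'$. Put $\beta(\alpha):=\|M^\alpha v'\|$, so that $\beta(\alpha)\le\|T_\alpha v\|\le3\beta(\alpha)$. For $\alpha\in I$, (3.3) gives $\|T_\alpha v\|\le C\|T_\alpha(z-x)\|\le Cr$. Therefore

$$D\le C\int_{\{\alpha\in[1/3,2/3]\,\mid\,\beta(\alpha)\le Cr\}}\beta(\alpha)\,d\alpha. \tag{3.7}$$

We shall show that $\beta$ decreases very rapidly.

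Let $Q$ be the orthogonal projector onto the span of $\Lambda(x)-\Lambda(x)$, and let

$$N_x(u):=\max_{\ell,\tilde\ell\in\Lambda(x)}|\langle\ell-\tilde\ell,u\rangle|.$$

We write $C_x$ for constants that depend on $n$ and $\Lambda(x)$, but not on $j$ or $b$. Then $N_x(u)\le\|Qu\|\le C_xN_x(u)$. We need three inequalities.

First, (b) gives $\Lambda(x)\subseteq L+\eta\mathbb B$. Hence $N_x(u)\le2N(u)+2\eta\|u\|$, and by (3.2),

$$\|Qu\|\le C_x\|Mu\|\quad\text{for all } u. \tag{3.8}$$

Second, $\Lambda$ has a compact graph and $\|b-x\|<2R\to0$. So (a) gives $L\subseteq\Lambda(x)+\varepsilon\mathbb B$ for numbers $\varepsilon=\varepsilon_j\to0$ that do not depend on $b$. We may assume $\varepsilon\ge\eta$. By (3.2),

$$\|Mu\|\le C(\|Qu\|+\varepsilon\|u\|)\quad\text{for all } u. \tag{3.9}$$

Third, (c) gives $|\langle(\ell,1),v\rangle|\le\eta\|v\|$ for every $\ell\in\Lambda(x)$. Since $\|v\|\le4\|v'\|$,

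$$\|Qv'\|\le C_x\eta\|v'\|. \tag{3.10}$$

Write $v'=v_++v_-$, where $v_+$ and $v_-$ are the components in the eigenspaces of $M$ with eigenvalues $>\sqrt\varepsilon$ and $\le\sqrt\varepsilon$, respectively. Note that $\eta\|v_-\|\le\|Mv_-\|$ by (3.2). From (3.8)–(3.10),

$$\begin{aligned}\|Mv_+\|&\le C\big(\|Qv'\|+\|Qv_-\|+\varepsilon\|v_+\|\big)\\&\le C_x\big(\|Mv_-\|+\varepsilon\|v_+\|\big)\le C_x\big(\|Mv_-\|+\sqrt\varepsilon\,\|Mv_+\|\big).\end{aligned}$$

For large $j$, the last term can be absorbed into the left side. Thus

$$\beta(1)=\|Mv'\|\le C_x\|Mv_-\|\le C_x\varepsilon^{1/6}\beta(\tfrac23).$$

The function $\log\beta$ is convex, because $\beta^2$ is a sum of exponentials with nonnegative coefficients. On $[\frac13,\frac23]$, its derivative is therefore at most its mean slope over $[\frac23,1]$. Hence

$$\beta'\le-K\beta\quad\text{on }[\tfrac13,\tfrac23],\qquad K:=-3\log(C_x\varepsilon^{1/6})\to\infty.$$

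The domain of integration in (3.7) is thus an interval, and the integral is at most $Cr/K=o(r)$. $\square$

**Proposition 3.1.** *Let $E\subseteq A$ be a $G_\delta$ set. There is a $C^1$ function $\Psi$ such that $|\Psi|$, $\|\nabla\Psi\|$ and the Lipschitz constant of $\Phi:=\nabla\Psi$ are bounded by a constant $C_0=C_0(n)$, and*

*(i) $\Phi$ vanishes on $A$, is $C^\infty$ outside $A$, and is G-semismooth everywhere;*

*(ii) $\Phi$ is differentiable at every point outside $E$; and*

*(iii) for each $x\in E$, the quotient $\langle\Phi(x+se),e\rangle/s$ takes both the value $0$ and values greater than $1/2$ for arbitrarily small $s>0$.*

**Proof.** Write $E=\bigcap_kO_k$ with decreasing bounded open sets $O_k$. Put $d_k:=\operatorname{dist}(\cdot,\mathbb R^n\setminus O_k)$ and

$$A_{k,l}:=\{a\in A\mid2^l\le d_k(a)\le2^{l+1}\},\qquad k\in\mathbb N,\ l\in\mathbb Z.$$

Enumerate the pairs $(k,l)$ by $q=1,2,\dots$. At stage $q$ we construct finitely many bumps, and none if $A_{k,l}$ is empty.

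By Lemma 3.2, $A_{k,l}$ is the union of a sequence of $\eta$-pieces $F$ with $\eta:=\eta_0/q$. Go through these pieces in order, and choose an $(F,\eta,R)$-bump $\psi$ for each. Take $R\le\min\{1,2^{l-1}\}/q$, and take $R$ also smaller than the distance from $A$ to the supports of all earlier bumps. This is possible by Lemma 3.4(i). By Lemma 3.4(ii), the set

$$U_\psi:=\{x\mid\langle\nabla\psi(x+te),e\rangle>t/2\}$$

is an open neighborhood of $F$. Since $A_{k,l}$ is compact, the sets $U_\psi$ cover it after finitely many steps. The stage ends at that point.

Let $\Psi$ be the sum of all the bumps. Their supports are pairwise disjoint and locally finite outside $A$, and $R\to0$ along the construction. By Lemma 3.4(i), the series and the series of its gradients converge uniformly, and the partial sums have Hessians bounded by $C$. This gives the stated bounds and the first two claims in (i).

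Let $x\in A$. Each support is a compact set that misses $x$, and each stage is finite. So if $z\to x$ through the supports, the stage of the bump whose support contains $z$ tends to infinity. At all other points $z\notin A$, both $\Phi$ and $J\Phi$ vanish. The set $A$ is Lebesgue null by Lemma 2.2(ii). Lemmas 3.5 and 2.1(i) now show that $\Phi$ is G-semismooth at $x$. This proves (i).

For (ii), let $x\in A\setminus E$. The bumps of the stage $(k,l)$ are supported in $\{2^{l-1}\le d_k\le2^{l+2}\}$. Only finitely many $k$ satisfy $x\in O_k$, and for these $k$ all the supports avoid some neighborhood of $x$. If $x\notin O_k$ and $z$ lies in the support of a bump of the stage $q=(k,l)$, then

$$\|\Phi(z)\|\le CR\le C2^{l-1}/q\le C\|z-x\|/q.$$

Hence $\Phi$ is differentiable at $x$, with derivative zero.

For (iii), let $x\in E$. For every $k$, the point $x$ lies in some $A_{k,l}$. So $x\in U_\psi$ for bumps $\psi$ of infinitely many stages, whose parameters $t$ tend to zero. For such a bump, $\langle\Phi(x+te),e\rangle>t/2$. Let $s\in(0,t]$ be the least number with $x+se\in\operatorname{supp}\psi$. At that point $\nabla\psi=0$ by continuity, and all other bumps vanish nearby. Thus $\Phi(x+se)=0$. $\square$

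It remains to sum over countably many compact sets. We do this with geometric weights, as is customary in proofs of Zahorski's theorem.

**Theorem 3.1.** *Let $E\subseteq\mathbb R^n$ be a $\sigma$-semiflat $G_{\delta\sigma}$ set. There is a $C^1$ function $\Psi:\mathbb R^n\to\mathbb R$ such that $\nabla\Psi$ is $\frac14$-Lipschitz, is G-semismooth everywhere, is not directionally differentiable at any point of $E$, and is differentiable at every other point.*

*If $E$ is a countable union of compact semiflat sets, then $\nabla\Psi$ can be taken strictly differentiable outside $E$. Both statements also hold for some real valued function in place of $\nabla\Psi$.*

**Proof.** By Lemma 3.1, $E=\bigcup_{i\ge1}E_i$, where each $E_i$ is a $G_\delta$ subset of a compact set $A_i$ of the kind treated above. Let $e_i$ be the last coordinate direction for $A_i$, and let $\Psi_i$ be given by Proposition 3.1. Choose $\gamma\in(0,1)$ with $C_0\gamma/(1-\gamma)<1/4$, and put $\Psi:=\sum_i\gamma^i\Psi_i$. Then $\nabla\Psi$ is $\frac14$-Lipschitz. By Lemma 2.1(ii), it is G-semismooth everywhere and differentiable outside $E$.

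Let $x\in E$, and let $i$ be the first index with $x\in E_i$. Consider the quotient

$$\langle\nabla\Psi(x+se_i)-\nabla\Psi(x),e_i\rangle/s\quad\text{as } s\downarrow0.$$

The contributions of the first $i-1$ terms converge. The contribution of the $i$th term oscillates by at least $\gamma^i/2$. That of the remaining terms oscillates by at most $2C_0\gamma^{i+1}/(1-\gamma)<\gamma^i/2$. So the quotient has no limit.

If $E$ is a countable union of compact semiflat sets, take $E_i=A_i$ and apply Lemma 2.1(ii) to strict differentiability. All these arguments apply equally to the real valued function $\sum_i\gamma^i\langle\nabla\Psi_i,e_i\rangle$. $\square$

## 4 The Moreau-Yosida Regularization and the Metric Projector

We use the inverse function theorem of Meng, Sun and Zhao [13, Theorem 2.2]: a locally Lipschitz homeomorphism with locally Lipschitz inverse is G-semismooth (semismooth) at a point if and only if its inverse has the same property at the image point.

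Let $g:\mathbb R^n\to\mathbb R$ be convex with a Lipschitz gradient. Let $\Pi_g$ be the metric projector onto $\operatorname{epi}g$, and put

$$\Theta_g(x,t):=(x+t\nabla g(x),\ g(x)-t).$$

For $t>0$, the points $\Theta_g(x,t)$ fill the open outer normal ray with foot point $(x,g(x))$.

**Lemma 4.1.** *The projector $\Pi_g$ is semismooth at every point of $\operatorname{epi}g$. For $t>0$, it is G-semismooth (semismooth) at $\Theta_g(x,t)$ if and only if $\nabla g$ is so at $x$.*

**Proof.** The mapping $\Theta_g$ is a locally Lipschitz bijection from $\mathbb R^n\times(0,\infty)$ onto the complement of $\operatorname{epi}g$. Its inverse is $(y,s)\mapsto\Pi_g(y,s)-(0,s)$. By the composition rule, $\Theta_g$ is G-semismooth (semismooth) at $(x,t)$ if and only if $\nabla g$ is so at $x$. The second assertion now follows from the quoted theorem.

At $(x_0,0)$, the mapping $\Theta_g$ is strictly differentiable with an invertible derivative. So it has a local Lipschitz inverse that is strictly differentiable at $(x_0,g(x_0))$. Since $\nabla g$ is Lipschitz, $\Theta_g(x,t)\in\operatorname{epi}g$ for small $t\le0$. Near $(x_0,g(x_0))$ we therefore have

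$$\Pi_g=\Theta_g\circ\pi\circ\Theta_g^{-1},\qquad\pi(x,t):=(x,\min\{t,0\}).$$

Each factor is semismooth at the relevant point. In the interior of $\operatorname{epi}g$, the projector is the identity. $\square$

**Theorem 4.1.** *Let $n\ge1$, $\kappa>0$ and $E\subseteq\mathbb R^n$. The following statements are equivalent.*

*(i) $E$ is a $\sigma$-semiflat $G_{\delta\sigma}$ set.*

*(ii) $E=\mathcal E(\Phi)$ for some $m$ and some everywhere G-semismooth $\Phi:\mathbb R^n\to\mathbb R^m$.*

*(iii) Statement (ii) holds with $m=1$.*

*(iv) There is a strongly convex function $f$ with a Lipschitz gradient such that the solution $x(\cdot)$ of (1.3) and $\nabla\hat f_\kappa$ are G-semismooth everywhere and fail to be semismooth exactly on $E$.*

*(v) There is a convex function $g$ with a Lipschitz gradient such that $\Pi_g$ is G-semismooth on $\mathbb R^{n+1}$ and fails to be semismooth exactly on the normal rays $\Theta_g(E\times(0,\infty))$.*

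**Proof.** Theorem 2.1 shows that (ii) implies (i). Each of (iii) and (iv) implies (ii), and so does (v), by Lemma 4.1 with $\Phi=\nabla g$.

Assume (i). Theorem 3.1 gives (iii), together with a function $\Psi$. Put

$$g(u):=\tfrac14\|u\|^2+\Psi(u).$$

Then $g$ is strongly convex with modulus $\frac14$, and $\nabla g$ is $\frac34$-Lipschitz. Moreover, $\nabla g$ is G-semismooth everywhere and $\mathcal E(\nabla g)=E$. Lemma 4.1 gives (v).

The conjugate $g^*$ is strongly convex with modulus $\frac43$ and has a Lipschitz gradient. So $f:=\kappa(g^*-\frac12\|\cdot\|^2)$ is strongly convex with a Lipschitz gradient. The optimality condition for (1.3) reads $\nabla g^*(x)=u$. Hence $x(u)=\nabla g(u)$, and (iv) follows. $\square$

Theorems 2.1 and 3.1 also determine the two other singular sets.

**Corollary 4.1.** *Among everywhere G-semismooth functions on $\mathbb R^n$, the sets of nondifferentiability are exactly the $\sigma$-semiflat $G_{\delta\sigma}$ sets. The sets where strict differentiability fails are exactly the countable unions of compact semiflat sets.*

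If null sets are ignored, the characterization takes a familiar form. Here $\mathcal H^{n-1}$ denotes Hausdorff measure.

**Corollary 4.2.** *A Borel set in $\mathbb R^n$ differs by an $\mathcal H^{n-1}$-null set from an exceptional set if and only if, up to an $\mathcal H^{n-1}$-null set, it can be covered by countably many Lipschitz hypersurfaces. For $n=1$, the exceptional sets are exactly the countable sets.*

**Proof.** Necessity follows from Theorem 2.1. Conversely, a Lipschitz hypersurface is covered by countably many $C^1$ graphs up to an $\mathcal H^{n-1}$-null set [3, Theorem 3.1.16]. By inner regularity, the given set therefore contains a subset of full measure that is a countable union of compact subsets of $C^1$ graphs. Apply Lemma 2.2(i) and Theorem 4.1. For $n=1$, a Lipschitz hypersurface is a point, and a countable set is $G_{\delta\sigma}$. $\square$

For example, let $E$ be a countable union of hyperplanes that is dense in $\mathbb R^n$. Theorem 4.1(v) gives a closed convex set in $\mathbb R^{n+1}$ whose projector is G-semismooth everywhere, but whose exceptional set has Hausdorff dimension $n$ in every open ball outside the set. By Theorem 2.1, no larger dimension is possible.

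By Lemma 2.2, every set covered by countably many G-semismooth graphs is $\sigma$-semiflat, and every $\sigma$-semiflat set is covered by countably many Lipschitz graphs. The results for convex functions [15, 20] suggest that one of these covering properties might be the exact condition. Neither is.

**Proposition 4.1.** *(i) There is an everywhere differentiable Lipschitz function on $\mathbb R$ whose graph is not $\sigma$-semiflat. Hence this graph is not contained in any exceptional set.*

*(ii) There is a compact exceptional set in $\mathbb R^2$ that cannot be covered by countably many graphs of G-semismooth functions on $\mathbb R$, even if each graph has its own orthonormal coordinates.*

**Proof.** (i) Let $h_0(s):=s^2\sin(1/s)$, with $h_0(0):=0$. This function is Lipschitz and differentiable. It is G-semismooth at every point except $0$. Enumerate the rationals in $[0,1]$ as $q_k$, and put

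$$h(s):=\sum_k2^{-k}h_0(s-q_k).$$

By Lemma 2.1(ii), $h$ is differentiable everywhere and is not G-semismooth at any $q_k$.

Suppose that the graph of $h$ is $\sigma$-semiflat. By Baire's theorem, the graph over some open interval $I\subseteq[0,1]$ is semiflat, with a field $\nu$. Let $b=(s,h(s))$ with $s\in I$. By (1.2) at $b$, every cluster point of $\nu(a)$ as $a\to b$, $a\ne b$, is parallel to $(-h'(s),1)$. The estimate (1.2) at any fixed base point passes to these cluster points. Therefore

$$h(s)-h(s_0)-h'(s)(s-s_0)=o(|s-s_0|)\quad\text{as } s\to s_0,$$

for every $s_0\in I$. By Lemma 2.1(i), $h$ is G-semismooth on $I$, a contradiction.

(ii) Put $r_k:=1/(2k)!$ and $t_k:=1/(2k+1)!$. For a sequence $\theta\in\{0,1,2\}^{\mathbb N}$, let $m_k$ be the number of nonzero terms among $\theta_1,\dots,\theta_k$. Define $a(\theta):=\sum_{k\ge1}u_k$, where

$$u_k:=\begin{cases}(0,0)&\text{if }\theta_k=0,\\(r_k,0)&\text{if }\theta_k=1,\\(r_k+t_k,\ t_k/m_k)&\text{if }\theta_k=2.\end{cases}$$

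This mapping is continuous. It is injective because $\sum_{j>J}1/j!<1/J!$ for $J\ge1$. So it is a homeomorphism onto a compact set $A$.

Fix $\theta$, and let $\tilde\theta$ first differ from $\theta$ at the index $k$. If one of $\theta_k,\tilde\theta_k$ is zero, then

$$a(\tilde\theta)-a(\theta)=\pm(r_k,0)+o(r_k).$$

Otherwise,

$$a(\tilde\theta)-a(\theta)=\pm(t_k,t_k/m_k)+o(t_k).$$

The second case occurs for infinitely many $k$ only if $m_k\to\infty$. Hence $A$ is semiflat, with the constant field $\nu=(0,1)$. By Theorem 4.1, $A$ is an exceptional set.

Suppose that countably many G-semismooth graphs cover $A$. By Baire's theorem, one of them contains a nonempty relatively open subset of $A$. This subset contains a point $a=a(\theta)$ for which $\theta$ has a finite number $m$ of nonzero terms. For large $k$, it also contains

$$p_k:=a+(r_k,0)\quad\text{and}\quad\tilde p_k:=p_k+(t_k,\ t_k/(m+1)).$$

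By Lebourg's mean value theorem [2, Theorem 2.3.7], there is a point $b_k$ on the graph between $p_k$ and $\tilde p_k$ at which some Clarke slope has the direction $(m+1,1)$. Since the graph is locally Lipschitz, $b_k=p_k+O(t_k)$. So the direction of $b_k-a$ tends to $(1,0)$. G-semismoothness at $a$ forces these two directions to be parallel, which is false. $\square$

## 5 Conclusions

We have shown that an everywhere G-semismooth function on $\mathbb R^n$ can fail to be semismooth exactly on the $\sigma$-semiflat $G_{\delta\sigma}$ sets. Consequently, an everywhere G-semismooth conclusion in [13] can always be upgraded to strict differentiability outside countably many compact semiflat sets. For the Moreau-Yosida regularization nothing more is true in general, even when the regularized function is strongly convex with a Lipschitz gradient. The projectors onto epigraphs realize the same sets as their sets of foot points.

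Two questions remain open. For a Lipschitz function that is G-semismooth only at some points, Theorem 2.1(i) gives a necessary condition and Corollary 4.2 shows that it is sharp in measure, but we have no exact description. We also do not know which countable unions of compact semiflat sets occur as the set where an everywhere *semismooth* function is not strictly differentiable.
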